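# Error estimates for the low-rank approximation of the Zeitlin model without exponential growth in the matrix size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Zeitlin model approximates the Euler equations on the sphere by an isospectral flow of skew-Hermitian $N\times N$ matrices. Pagliantini proposed to replace the initial vorticity matrix $W_0$ with its best rank-$r$ approximation $\Pi_r(W_0)$. She bounded the resulting Frobenius error by the norm of the discarded singular values times a factor of order $\exp(N^{3/2}\rho t)$, where $\rho$ is the spectral radius of $W_0$. For the time-continuous flow, and whenever $\Pi_r(W_0)$ is unique, we reduce this factor to $C\sqrt N\,t\,\|\Pi_r(W_0)\|_F\,(2r)^{C\rho t}$, with $C$ an absolute constant. The last term can be dropped if $\rho t$ is below an absolute threshold. Exact solutions show that the short-time bound is optimal up to a constant for every even $r\le N/2$, and that the order $\sqrt N$ is optimal at every fixed time and fixed even rank. For initial data bounded in the spectral norm and in a discrete $H^s$ norm, the factor can be taken independent of $N$ and $r$ if $s>1$, but not if $s<1$. For $0<s\le1$, an estimate of Hölder type holds uniformly in $N$ in the scaled Frobenius norm.

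## 1 Introduction

On the unit sphere $\mathbb S^2$, the vorticity $\omega$ and the stream function $\psi$ of an incompressible ideal fluid satisfy
$$\partial_t\omega+\{\psi,\omega\}=0,\qquad \Delta\psi=\omega .$$
Arnold [1] interpreted these equations as a geodesic flow on the group of area-preserving diffeomorphisms. The model of Zeitlin [23] keeps this structure in finite dimension: functions become skew-Hermitian $N\times N$ matrices, and the Poisson bracket becomes a scaled commutator. Convergence as $N\to\infty$ was proved by Gallagher [9] on the torus and by Modin and Viviani [17] on the sphere. Stability properties of the model are studied in [15, 16], and a backward error analysis of its time integrators, uniform in $N$, is given in [6].

To lower the cost of simulations, Pagliantini [18] approximates the solution $W(t)$ issued from $W_0$ by the solution $Y(t)$ issued from the best rank-$r$ approximation $\Pi_r(W_0)$. Let $\rho$ be the spectral radius of $W_0$, and let $\Sigma_r^2=\sum_{i>r}\sigma_i^2(W_0)$ be the sum of the squares of the discarded singular values. The main error estimate of that work [18, Lemma 3.1 and Proposition 3.1] is
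$$\|Y(t)-\Pi_r(W(t))\|_F\le \frac{\|\Pi_r(W_0)\|_F}{\hbar_NK}\,(e^{Kt}-1)\,\Sigma_r,\qquad K=\frac{2\sqrt N\rho}{\hbar_N}\sim N^{3/2}\rho, \tag{1.1}$$
where $\hbar_N=2/\sqrt{N^2-1}$. As observed in [18], the resulting convergence is not uniform in $N$. In fact, the factor in (1.1) is exponentially large once $\rho t\gg N^{-3/2}$. We know of no later improvement of this bound.

In this work we prove, under the same gap condition $\sigma_r(W_0)>\sigma_{r+1}(W_0)$, that
$$\|Y(t)-\Pi_r(W(t))\|_F\le C\sqrt N\,t\,\|\Pi_r(W_0)\|_F\,(2r)^{C\rho t}\,\Sigma_r \tag{1.2}$$
for all $t\geq0$, and that the term $(2r)^{C\rho t}$ can be omitted for $\rho t\le c$. Here $c$ and $C$ are absolute constants. The growth rate thus drops from $N^{3/2}\rho$ to $C\rho\log(2r)$, and the prefactor gains $\sqrt N$. For even $r\le N/2$, we construct exact solutions whose error at a given time is at least $\frac1{76}\sqrt N\,t\,\|\Pi_r(W_0)\|_F\Sigma_r$.

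We also study when the dependence on $N$ can be removed, for data with bounded spectral radius. In the energy norm this is always possible. In the Frobenius norm, a bound linear in $\Sigma_r$ holds uniformly in $N$ for data bounded in $H^s$ with $s>1$, and it fails for $s<1$. In the scaled Frobenius norm, a uniform Hölder bound holds for $0<s\le1$, while uniform convergence fails for $s=0$. All results concern the time-continuous flows.

The proofs adapt three ideas from the analysis of the Euler equations: the energy method of Yudovich [22], the estimates with loss of regularity of Bahouri and Chemin [2], and the logarithmic inequality of Beale, Kato and Majda [4]. Stability estimates uniform in the Planck constant have also been derived for the Hartree equation, see [8]. Our main tool is a matrix version of the inequality $\|\{f,g\}\|_{L^2}\le\|\nabla f\|_{L^\infty}\|\nabla g\|_{L^2}$. Inequalities of this type in flat phase space are discussed by Lafleche [14], and Calderón commutators on flat quantum spaces are studied by Chen and Hong [7]. We give a direct proof on the sphere. The dependence on $\log(2r)$ comes from the martingale representation of second order Riesz transforms [3, 10] and a theorem of Randrianantoanina [20].

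Section 2 introduces the model and the norms. Section 3 contains the estimates for the commutator and the stream matrix. The bound (1.2) and the bounds in the energy norm are proved in Section 4. Regular initial conditions are treated in Section 5, and the exact solutions are constructed in Section 6. Section 7 lists the questions that remain open.

## 2 Background

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. A constant $C_s$ may depend on $s$ and on nothing else.

### 2.1 The Zeitlin model and its low-rank approximation

Let $N\ge2$ and $j=(N-1)/2$. Let $L=(L_1,L_2,L_3)$ be the Hermitian spin-$j$ matrices. Thus $L_3=\operatorname{diag}(j,j-1,\dots,-j)$, and the only nonzero entries of $L_+=L_1+\mathrm iL_2$ are $(L_+)_{k,k+1}=\sqrt{k(N-k)}$. We write $L_-=L_+^*$.

For $v\in\mathbb R^3$ set $\partial_vA=\mathrm i[v\cdot L,A]$, and write $\partial_\alpha$, $\alpha=1,2,3$, for the coordinate directions. These operators are skew-adjoint derivations and satisfy $[\partial_u,\partial_v]=-\partial_{u\times v}$. They generate an action of $\mathrm{SO}(3)$ by unitary conjugations, which we call rotations.

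The discrete Laplacian of Hoppe and Yau [12] is $\Delta=\sum_\alpha\partial_\alpha^2$. It commutes with rotations. Its eigenspaces $V_\ell$, $0\le\ell\le N-1$, are irreducible, with dimension $2\ell+1$ and eigenvalue $-\ell(\ell+1)$. We denote by $A^{(\ell)}$ the component of $A$ in $V_\ell$, and we set $\Delta^{-1}=0$ on the space $V_0$ of scalar matrices.

The Zeitlin model on $\mathfrak u(N)$ is
$$\dot W+[P(W),W]_N=0,\qquad P(W)=\Delta^{-1}W,\qquad [A,B]_N=\hbar_N^{-1}[A,B]. \tag{2.1}$$
Note that $N/3\le\hbar_N^{-1}\le N/2$. Solutions evolve by unitary conjugation, so they are global and keep their singular values.

In the whole paper, $W_0\in\mathfrak{su}(N)$, $1\le r<N$ and $\sigma_r(W_0)>\sigma_{r+1}(W_0)$. We denote by $W$ and $Y$ the solutions of (2.1) with initial conditions $W_0$ and $Y_0=\Pi_r(W_0)$. The matrix $\Pi_r(W)$ is conjugated by the same unitary matrices as $W$. Hence
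$$\tfrac{d}{dt}\Pi_r(W)=-[P(W),\Pi_r(W)]_N,\qquad \|W-\Pi_r(W)\|_F=\Sigma_r. \tag{2.2}$$
We assume $\Sigma_r>0$, since otherwise $Y=W$.

### 2.2 Norms and smoothing

We write $\|\cdot\|_\infty$ for the spectral norm and $\|\cdot\|_{S_p}$ for the Schatten norms. The counterpart of the $L^2(\mathbb S^2)$ norm is the scaled Frobenius norm
$$\|A\|=N^{-1/2}\|A\|_F,\qquad \langle A,B\rangle=N^{-1}\operatorname{Tr}(A^*B).$$
We set $\varepsilon=\|W_0-Y_0\|=\Sigma_r/\sqrt N$, so that $\varepsilon\le\rho$. The discrete Sobolev seminorms are defined by
$$\langle A,B\rangle_s=\sum_{\ell\ge1}(\ell(\ell+1))^s\langle A^{(\ell)},B^{(\ell)}\rangle,\qquad |A|_s^2=\langle A,A\rangle_s .$$
They satisfy $\sum_\alpha|\partial_\alpha A|_s^2=|A|_{s+1}^2$, and $|\cdot|_{-1}$ is the energy norm. We also use
$$\|\nabla A\|_\infty=\max_{|v|=1}\|\partial_vA\|_\infty,\qquad \|\nabla^2A\|_\infty=\max_{|u|=|v|=1}\|\partial_u\partial_vA\|_\infty .$$

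On $\mathfrak u(N)$ the form $\langle[A,B],F\rangle$ is real and totally antisymmetric. In particular, for curves in $\mathfrak u(N)$,
$$\dot F=-[\Psi,F]_N+G\quad\Longrightarrow\quad\|F(t)\|\le\|F(0)\|+\int_0^t\|G\|\,d\tau. \tag{2.3}$$

For $\mu=1,2,4,\dots$, let $A^{[\mu]}=\sum_{\mu\le\ell<2\mu}A^{(\ell)}$. The following facts are standard. The proof of the second is the Bakry–Émery argument in its noncommutative form, cf. [13].

**Lemma 2.1.** *Let $A\in\mathfrak u(N)$ and $\tau>0$.*

(i) *One has $\|A^{[\mu]}\|_\infty\le2\mu\|A^{[\mu]}\|$. If $A$ is traceless, then $\|e^{\tau\Delta}A\|_\infty\le C\tau^{-1/2}\|A\|$, and $\|A\|_\infty\le C_s|A|_s$ for $s>1$.*

(ii) *One has $\|\nabla e^{\tau\Delta}A\|_\infty\le(2\tau)^{-1/2}\|A\|_\infty$ and $\|\nabla^2e^{\tau\Delta}A\|_\infty\le\tau^{-1}\|A\|_\infty$.*

*Proof.* (i) Let $E_1,\dots,E_d$, with $d\le4\mu^2$, be an orthonormal basis of $\bigoplus_{\mu\le\ell<2\mu}V_\ell$. The sum $\sum_iE_i^*E_i$ does not depend on the basis, so it is rotation invariant and equals $dI$. By the Cauchy–Schwarz inequality, $|A^{[\mu]}w|\le\sqrt d\,\|A^{[\mu]}\|\,|w|$ for $w\in\mathbb C^N$. The other two bounds follow by summing over $\mu$.

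(ii) We may take $A$ Hermitian. By Trotter's formula, $e^{\sigma\Delta}$ is an average of rotations. It therefore preserves positivity, and $(e^{\sigma\Delta}B)^2\le e^{\sigma\Delta}(B^2)$ for Hermitian $B$. For $|v|=1$, the Leibniz rule gives
$$\frac{d}{d\sigma}e^{\sigma\Delta}\big((e^{(\tau-\sigma)\Delta}A)^2\big)=2e^{\sigma\Delta}\sum_\alpha(\partial_\alpha e^{(\tau-\sigma)\Delta}A)^2\ge2(\partial_ve^{\tau\Delta}A)^2 .$$
Integration over $[0,\tau]$ proves the first bound. Applying it twice with $\tau/2$ proves the second. ∎

## 3 Estimates for the commutator and the stream matrix

### 3.1 The commutator

The bound $\|[A,B]_N\|\le N\|A\|_\infty\|B\|$ loses a factor $N$. We show that this factor can be traded for one derivative on each argument.

We use spin coherent states [19]. For $x\in\mathbb S^2$, the matrix $K_x=jI-x\cdot L$ has simple eigenvalues $0,1,\dots,n$, where $n=N-1$. Let $\phi_x$ be a unit vector in its kernel, chosen measurably. Let $\nu$ be the invariant measure on $\mathbb S^2$ with total mass $N$. Then
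$$\int\phi_x\phi_x^*\,d\nu=I,\qquad\int x_\alpha\,\phi_x\phi_x^*\,d\nu=\frac{L_\alpha}{j+1},\qquad|\phi_x^*\phi_y|^2=\Big(1-\frac{|x-y|^2}4\Big)^n. \tag{3.1}$$
Since $|\phi_x^*\phi_y|\le e^{-n|x-y|^2/8}$, we have
$$\int|x-y|^k\,|\phi_x^*\phi_y|\,d\nu(y)\le CN^{-k/2},\qquad 1\le k\le4. \tag{3.2}$$

The Berezin transform of $A$ is $\widetilde A=\int(\phi_x^*A\phi_x)\,\phi_x\phi_x^*\,d\nu$. It acts on $V_\ell$ as multiplication by
$$b_\ell=\frac{n!\,(n+1)!}{(n-\ell)!\,(n+\ell+1)!}.$$
This classical formula [5] is the Funk–Hecke formula for the kernel $|\phi_x^*\phi_y|^2$. The next lemma is a quantitative form of an approximation property due to Rieffel [21].

**Lemma 3.1.** *For Hermitian $A$, one has $\|A-\widetilde A\|_\infty\le CN^{-1/2}\|\nabla A\|_\infty$.*

*Proof.* Let $\theta(g)\in[0,\pi]$ be the angle of $g\in\mathrm{SO}(3)$. The function $(2\cos(\theta/2))^{2n}$ is the character of $(\mathbb C^2)^{\otimes2n}$. In this representation spin $\ell$ has multiplicity
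$$m_\ell=\binom{2n}{n-\ell}-\binom{2n}{n-\ell-1}=\frac{(2\ell+1)(2n)!}{(n-\ell)!\,(n+\ell+1)!}.$$
Thus $k=(2\cos(\theta/2))^{2n}/m_0$ is a probability density for the Haar measure. Averaging rotations against $k$ acts on $V_\ell$ as multiplication by $m_\ell/((2\ell+1)m_0)=b_\ell$. Hence $\widetilde A=\int k(g)\,(g\cdot A)\,dg$.

For $\ell=1$ the same computation reads $\frac13\int k\,(1+2\cos\theta)\,dg=\frac n{n+2}$, that is, $\int k\,(1-\cos\theta)\,dg=\frac3{n+2}$. It follows that $\int k\,\theta\,dg\le CN^{-1/2}$. We conclude from $\|g\cdot A-A\|_\infty\le\theta(g)\|\nabla A\|_\infty$. ∎

**Lemma 3.2.** *For all $A,B\in\mathfrak u(N)$,*
$$\|[A,B]_N\|\le C\,\|\nabla A\|_\infty\,|B|_1 .$$

*Proof.* We may take $A$ and $B$ Hermitian. With $\Lambda=\|\nabla A\|_\infty$ and $G^2=\sum_\alpha\|\partial_\alpha B\|_F^2$, we have to show that $\|[A,B]\|_F\le C\Lambda G/N$. Set
$$a(x)=\phi_x^*A\phi_x,\qquad\xi_A(x)=A\phi_x-a(x)\phi_x,$$
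and define $b$ and $\xi_B$ in the same way. Both $\xi_A(x)$ and $\xi_B(x)$ are orthogonal to $\phi_x$.

The derivative of $a$ along the rotation about $v$ is $\pm\phi_x^*(\partial_vA)\phi_x$, and likewise for $b$. Hence, using (3.1),
$$|a(x)-a(y)|\le\tfrac\pi2\Lambda|x-y|,\qquad\int|\nabla b|^2\,d\nu\le G^2. \tag{3.3}$$

*Step 1: moment bounds.* Since $K_x\phi_x=0$, (3.1) gives
$$\int\xi_B^*K_x\xi_B\,d\nu=j\operatorname{Tr}B^2-\frac1{j+1}\sum_\alpha\operatorname{Tr}(BL_\alpha BL_\alpha)=\frac{G^2}{N+1}. \tag{3.4}$$
At the north pole we have $L_+\phi_x=0$ and $NK_x=L_+^*L_++K_x^2$. Therefore
$$N\,\xi_A^*K_x\xi_A=|[L_+,A]\phi_x|^2+|[L_3,A]\phi_x|^2\le5\Lambda^2. \tag{3.5}$$
By rotation, the bound $N\xi_A^*K_x\xi_A\le5\Lambda^2$ holds at every $x$. Finally, any $\xi\perp\phi_x$ satisfies $|\xi|^2\le\xi^*K_x\xi$, and so by (3.1)
$$\int|x-y|^2|\phi_y^*\xi|^2\,d\nu(y)=\frac2{j+1}\,\xi^*(I+K_x)\xi\le\frac8N\,\xi^*K_x\xi. \tag{3.6}$$

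*Step 2: a frame bound.* For $w\in\mathbb C^N$ we have
$$w^*\xi_A(x)=w^*(A-\widetilde A)\phi_x+\int(a(z)-a(x))\,(\phi_z^*\phi_x)\,(w^*\phi_z)\,d\nu(z).$$
We bound the first term in $L^2(\nu)$ by (3.1) and Lemma 3.1. We bound the second by Schur's test, using (3.2) and (3.3). This gives
$$\int|w^*\xi_A(x)|^2\,d\nu(x)\le C\Lambda^2N^{-1}|w|^2. \tag{3.7}$$

*Step 3: the kernel of the commutator.* Expanding $(A\phi_y)^*(B\phi_x)$, we find
$$\phi_y^*AB\phi_x=\xi_A(y)^*\xi_B(x)+a(y)\,\phi_y^*\xi_B(x)+b(x)\,\phi_y^*\xi_A(x)+a(x)b(x)\,\phi_y^*\phi_x .$$
We exchange $A$ and $B$ and subtract:
$$\begin{aligned}\phi_y^*[A,B]\phi_x={}&\xi_A(y)^*\xi_B(x)-\xi_B(y)^*\xi_A(x)\\&+(a(y)-a(x))\,\phi_y^*\xi_B(x)-(b(y)-b(x))\,\phi_y^*\xi_A(x).\end{aligned}$$
By (3.1), the $L^2(\nu\otimes\nu)$ norm of the left-hand side is $\|[A,B]\|_F$. The first two terms on the right have norm at most $C\Lambda G/N$, by (3.7) and (3.4). So does the third, by (3.3), (3.6) and (3.4).

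For the fourth term we use Hajłasz's inequality [11]. It provides a function $g\ge0$ with $\int g^2d\nu\le C\int|\nabla b|^2d\nu\le CG^2$ such that
$$|b(x)-b(y)|\le|x-y|\,(g(x)+g(y))\qquad\text{for a.e. }x,y.$$
It then suffices to show that $|x-y|^2|\phi_y^*\xi_A(x)|^2$ has integral at most $C\Lambda^2/N^2$ in each variable, uniformly in the other. For the integral in $y$, this follows from (3.6) and (3.5). For the integral in $x$, write
$$\phi_y^*\xi_A(x)=\xi_A(y)^*\phi_x+(a(y)-a(x))\,\phi_y^*\phi_x .$$
The first summand is again controlled by (3.6) and (3.5). The second is controlled by (3.3) and by (3.2) with $k=4$. ∎

**Corollary 3.1.** *Let $s_1,s_2,s_3<2$ with $s_1+s_2+s_3=3$. For all $A,B,F\in\mathfrak u(N)$,*
$$|\langle[A,B]_N,F\rangle|\le C_{s_1,s_2,s_3}\,|A|_{s_1}|B|_{s_2}|F|_{s_3}.$$

*Proof.* Scalar components do not contribute. Decompose $A,B,F$ into blocks with indices $\mu_1,\mu_2,\mu_3$. By antisymmetry it suffices to treat the terms with $\mu_1\le\mu_2\le\mu_3$. The form is rotation invariant, so by the Clebsch–Gordan rule such a term vanishes unless $\mu_3<4\mu_2$. By Lemmas 3.2 and 2.1(i), each remaining term is at most
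$$C\mu_1^2\mu_2\,\|A^{[\mu_1]}\|\,\|B^{[\mu_2]}\|\,\|F^{[\mu_3]}\|\le C_{s_1,s_2,s_3}\Big(\frac{\mu_1}{\mu_2}\Big)^{2-s_1}|A|_{s_1}|B^{[\mu_2]}|_{s_2}|F^{[\mu_3]}|_{s_3}.$$
Sum the geometric series in $\mu_1$, and then apply the Cauchy–Schwarz inequality. ∎

### 3.2 The stream matrix

We need the following theorem of Randrianantoanina [20]. For $2\le p<\infty$, every finite sequence $(d_k)$ of matrix-valued martingale differences and every choice of signs satisfy
$$\Big(\mathbb E\Big\|\sum_k\pm d_k\Big\|_{S_p}^p\Big)^{1/p}\le Cp\,\Big(\mathbb E\Big\|\sum_kd_k\Big\|_{S_p}^p\Big)^{1/p}. \tag{3.8}$$
Averaging two choices of signs gives the same bound for any subsum. The next proof is a discrete version of the arguments in [3, 10].

**Lemma 3.3.** *For $A\in\mathfrak u(N)$, $|v|=1$ and $2\le p<\infty$, one has $\|\partial_v^2P(A)\|_{S_p}\le Cp\,\|A\|_{S_p}$.*

*Proof.* By rotation we may take $\partial_v=\partial_1$. Fix $T>0$ and $m\in\mathbb N$, and let $h^2=2T/m$. For $1\le k\le3m$, let $X_k=h\partial_\alpha$ with $\alpha\equiv k\pmod 3$. Take independent uniform signs $\zeta_k$, and define
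$$U_k=e^{\zeta_1X_1}\cdots e^{\zeta_kX_k},\qquad F_k=\cosh X_{k+1}\cdots\cosh X_{3m}.$$
Then $(U_kF_kA)_k$ is a martingale. Its differences are $d_k(A)=\zeta_kU_{k-1}\sinh(X_k)F_kA$, and its final value $U_{3m}A$ is unitarily conjugate to $A$.

Given a matrix $B$, we pair $\sum_{k\equiv1}d_k(A)$ with $U_{3m}B$ and take expectations. Orthogonality of martingale differences, (3.8) and Hölder's inequality give
$$N\Big|\sum_{k\equiv1}\big\langle\sinh(h\partial_1)F_kA,\ \sinh(h\partial_1)F_kB\big\rangle\Big|\le Cp\,\|A\|_{S_p}\|B\|_{S_{p'}} .$$
For fixed $N$, a product of three consecutive factors $\cosh X_k$ equals $I+(T/m)\Delta+O(m^{-2})$. As $m\to\infty$, the sum therefore converges to $2\int_0^T\langle\partial_1e^{\tau\Delta}A,\partial_1e^{\tau\Delta}B\rangle\,d\tau$. As $T\to\infty$, this tends to $\langle\partial_1^2P(A),B\rangle$. The claim follows by duality. ∎

For $\lambda\ge1$, we define the smoothed stream matrix $P_\lambda(Z)=e^{\Delta/\lambda^2}P(Z)$.

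**Lemma 3.4.** *Let $M>0$ and $N^{-1/2}\le\delta\le1$. Let $Z\in\mathfrak u(N)$ satisfy $\|Z\|_\infty\le M$ and $\|Z\|\le\delta M$. Then, for $\lambda\ge1/\delta$,*
$$\|\nabla(P(Z)-P_\lambda(Z))\|_\infty\le2M/\lambda, \tag{3.9}$$
$$\|\nabla^2P_\lambda(Z)\|_\infty\le CM\big(1+\log(\lambda\delta)\big), \tag{3.10}$$
$$\|\nabla^2P(Z)\|_\infty\le CM\big(1+\log(N\delta^2)\big). \tag{3.11}$$
*The choice $\delta=1$ is admissible whenever $\|Z\|_\infty\le M$.*

*Proof.* We have $P_\lambda(Z)=-\int_{\lambda^{-2}}^\infty e^{\tau\Delta}(Z-Z^{(0)})\,d\tau$, and $P(Z)$ is the same integral over $(0,\infty)$. So (3.9) follows from Lemma 2.1(ii).

The two parts of Lemma 2.1 together give
$$\|\nabla^2e^{\tau\Delta}Z\|_\infty\le CM\min\{\tau^{-1},\delta\tau^{-3/2}\}.$$
Splitting the integral at $\tau=\delta^2$ yields (3.10).

For (3.11), let $\kappa=N\delta^2$ and $p=2+\log\kappa$. Then $\|Z\|_{S_p}^p\le M^{p-2}\|Z\|_F^2\le\kappa M^p$, and so $\|Z\|_{S_p}\le eM$. Lemma 3.3 gives $\|\partial_v^2P(Z)\|_\infty\le CpM$ for $|v|=1$. Mixed derivatives are recovered from
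$$\partial_u\partial_v=\tfrac14(\partial_{u+v}^2-\partial_{u-v}^2)-\tfrac12\partial_{u\times v}.$$
To control the last term, note that $\partial_{u\times v}=-[\partial_u,\partial_v]$ implies $\|\nabla A\|_\infty\le2\|\nabla^2A\|_\infty$ for every $A$. Hence (3.9) and (3.10), with $\lambda=\delta=1$, give $\|\nabla P(Z)\|_\infty\le CM$. ∎

## 4 A priori error estimates

### 4.1 The error equation

Let $D$ be the traceless part of $W-Y$. Set $Q=\Delta^{-1}D$ and $\overline W=(W+Y)/2$. Subtracting the two copies of (2.1) gives
$$\dot D=-[P(W),D]_N-[Q,Y]_N=-[P(Y),D]_N-[Q,W]_N. \tag{4.1}$$
The average of these two expressions is
$$\dot D=\mathcal L_{P(\overline W)}D,\qquad\text{where}\quad\mathcal L_\Psi D=-[\Psi,D]_N-[\Delta^{-1}D,\Delta\Psi]_N. \tag{4.2}$$
Note that $\mathcal L_\Psi$ is linear in $\Psi$. Also, $|D(0)|_s\le\varepsilon$ for $s\le0$. The matrix $W_0-Y_0$ is nonzero and singular, so $D(0)\ne0$. Since (4.2) is linear in $D$, the matrix $D(t)$ never vanishes.

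**Lemma 4.1.** *For arbitrary $\Psi,D\in\mathfrak{su}(N)$:*

(a) $|\langle D,[\Psi,D]_N\rangle_s|\le C\|\nabla^2\Psi\|_\infty|D|_s^2$ *for* $-1\le s\le1$;

(b) $|\langle D,\mathcal L_\Psi D\rangle_s|\le C\|\nabla^2\Psi\|_\infty|D|_s^2$ *for* $-2\le s\le-1$;

(c) $|\langle D,\mathcal L_\Psi D\rangle_{-1/2}|\le C(\|\nabla^2\Psi\|_\infty+|\Psi|_3)\,|D|_{-1/2}^2$;

(d) $|\mathcal L_\Psi D|_{-2}\le C\|\nabla\Psi\|_\infty|D|_{-1}$.

*Proof.* For a linear operator $\mathcal A$ on $\mathfrak{su}(N)$, the bound $|\langle D,\mathcal AD\rangle_s|\le\kappa|D|_s^2$ for all $D$ is equivalent to $|e^{h\mathcal A}D|_s\le e^{\kappa|h|}|D|_s$ for all $D$ and all real $h$. By Heinz's interpolation inequality, if the latter holds for two values of $s$, it holds between them. It thus suffices to prove (a) and (b) at the endpoints. We write $Q=\Delta^{-1}D$.

(a) For $s=1$, the Leibniz rule and antisymmetry give
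$$\langle D,[\Psi,D]_N\rangle_1=\sum_\alpha\langle\partial_\alpha D,[\partial_\alpha\Psi,D]_N\rangle,$$
and Lemma 3.2 applies. The case $s=-1$ follows from $\langle D,[\Psi,D]_N\rangle_{-1}=-\langle Q,[\Psi,Q]_N\rangle_1$.

(b) The second term of $\mathcal L_\Psi D$ is orthogonal to $Q$. Hence
$$\langle D,\mathcal L_\Psi D\rangle_{-1}=-\langle D,[\Psi,D]_N\rangle_{-1}=-\langle D,[\Psi,Q]_N\rangle, \tag{4.3}$$
and the case $s=-1$ follows from (a). Next, the Leibniz rule gives
$$\mathcal L_\Psi D=2\sum_\alpha\partial_\alpha[\partial_\alpha\Psi,Q]_N-\Delta[\Psi,Q]_N=\Delta[\Psi,Q]_N-2\sum_\alpha\partial_\alpha[\Psi,\partial_\alpha Q]_N. \tag{4.4}$$
The first form yields
$$\langle D,\mathcal L_\Psi D\rangle_{-2}=\langle\Delta^{-1}Q,\mathcal L_\Psi D\rangle=2\sum_\alpha\langle Q,[\partial_\alpha\Psi,\partial_\alpha\Delta^{-1}Q]_N\rangle .$$
By Lemma 3.2, its absolute value is at most $C\|\nabla^2\Psi\|_\infty\|Q\|^2$, and $\|Q\|=|D|_{-2}$.

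(c) The first term of $\mathcal L_\Psi D$ is covered by (a). For the second, Corollary 3.1 with exponents $(\frac32,1,\frac12)$ gives
$$|[Q,\Delta\Psi]_N|_{-1/2}\le C|Q|_{3/2}|\Delta\Psi|_1=C|D|_{-1/2}|\Psi|_3 .$$

(d) For $\Phi\in\mathfrak{su}(N)$, the second form in (4.4) gives
$$\langle\Delta^{-1}\Phi,\mathcal L_\Psi D\rangle=\langle\Phi,[\Psi,Q]_N\rangle-2\sum_\alpha\langle[\Psi,\partial_\alpha\Delta^{-1}\Phi]_N,\partial_\alpha Q\rangle .$$
By Lemma 3.2, its absolute value is at most $C\|\nabla\Psi\|_\infty\|\Phi\|\,|Q|_1$. ∎

### 4.2 Error in the Frobenius norm

We can now prove the main result. The idea is to smooth the stream matrix in (4.2) at the scale $\delta=\|W_0\|/\rho$, above which the strain is of order $\rho$. The finer scales are then restored in the weak norm $|\cdot|_{-2}$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge2$ and $1\le r<N$. Let $W_0\in\mathfrak{su}(N)$ have spectral radius $\rho$ and satisfy $\sigma_r(W_0)>\sigma_{r+1}(W_0)$. Let $W$ and $Y$ solve (2.1) with initial conditions $W_0$ and $\Pi_r(W_0)$. Then, for all $t\ge0$,*
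$$\|Y(t)-\Pi_r(W(t))\|_F\le C\,\Theta(t)\,\sqrt N\,t\,\|\Pi_r(W_0)\|_F\sqrt{\sum_{i=r+1}^N\sigma_i^2(W_0)}, \tag{4.5}$$
*where $\Theta(t)=1$ if $\rho t\le c$, and $\Theta(t)=(2r)^{C\rho t}$ otherwise.*

*Proof.* By (2.1) and (2.2), the error $E=Y-\Pi_r(W)$ satisfies
$$\dot E=-[P(W),E]_N+[Q,Y]_N,\qquad E(0)=0 .$$
By (2.3), $\|E(t)\|\le\frac N2\int_0^t\|[Q,Y]\|\,d\tau$. Since $\Theta$ is nondecreasing and $\varepsilon=\Sigma_r/\sqrt N$, it suffices to prove
$$\|[Q(t),Y(t)]\|\le C\,\Theta(t)\,\|Y_0\|\,\varepsilon. \tag{4.6}$$

If $\varepsilon\ge\|Y_0\|$, then $\|D\|\le\|W_0\|+\|Y_0\|\le3\varepsilon$. Lemma 2.1(i) gives $\|Q\|_\infty\le C\varepsilon$, and (4.6) follows.

Assume from now on that $\varepsilon<\|Y_0\|$, and set $\delta=\|W_0\|/\rho\in[N^{-1/2},1]$. Since $\|W_0\|^2=\|Y_0\|^2+\varepsilon^2$, we have
$$\rho\delta\le\sqrt2\,\|Y_0\|,\qquad N\delta^2\le2r. \tag{4.7}$$
Lemma 3.4 applies to $\overline W(t)$ with $M=\rho$ and this $\delta$. Let $\Psi=P(\overline W)$, and let $\Psi_k=P_{2^k/\delta}(\overline W)$ for $k\ge0$. Then
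$$\|\nabla(\Psi-\Psi_k)\|_\infty\le2^{1-k}\rho\delta,\qquad\|\nabla^2\Psi_k\|_\infty\le C\rho(k+1),\qquad\|\nabla^2\Psi\|_\infty\le C\rho\log(2r). \tag{4.8}$$
Let $\widehat D_k$ be the solution of the linear problem
$$\tfrac d{dt}\widehat D_k=\mathcal L_{\Psi_k}\widehat D_k,\qquad\widehat D_k(0)=D(0).$$
By Lemma 4.1(b), there is an absolute constant $C_1$ such that this flow grows at a rate of at most $C_1\rho(k+1)$, both in $|\cdot|_{-1}$ and in $|\cdot|_{-2}$. In particular,
$$|\widehat D_k(t)|_{-1}\le e^{C_1\rho(k+1)t}\varepsilon. \tag{4.9}$$

*Step 1: the coarse part.* We have $|\Psi_0|_3=|e^{\delta^2\Delta}\overline W|_1\le\delta^{-1}\|\overline W\|\le\rho$. Lemma 4.1(c) then gives $|\widehat D_0(t)|_{-1/2}\le e^{C\rho t}\varepsilon$. By Lemma 2.1(i) with $s=3/2$,
$$\|\Delta^{-1}\widehat D_0(t)\|_\infty\le Ce^{C\rho t}\varepsilon. \tag{4.10}$$

*Step 2: the remainder, for all times.* The difference $D-\widehat D_0$ vanishes at $t=0$ and solves
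$$\tfrac d{dt}(D-\widehat D_0)=\mathcal L_\Psi(D-\widehat D_0)+\mathcal L_{\Psi-\Psi_0}\widehat D_0 .$$
By Lemma 4.1(d), (4.8) and (4.9), the last term has $|\cdot|_{-2}$ norm at most $C\rho\delta e^{C_1\rho t}\varepsilon$. Lemma 4.1(b), (4.8) and Gronwall's inequality give
$$|D(t)-\widehat D_0(t)|_{-2}\le C\rho t\,\delta\,(2r)^{C\rho t}\varepsilon. \tag{4.11}$$
The factor $\rho t$ can be absorbed by enlarging the constant in the exponent.

*Step 3: the remainder, for short times.* The difference $\widehat D_{k+1}-\widehat D_k$ solves the equation with operator $\mathcal L_{\Psi_{k+1}}$ and source $\mathcal L_{\Psi_{k+1}-\Psi_k}\widehat D_k$. The argument of Step 2 gives
$$|\widehat D_{k+1}(t)-\widehat D_k(t)|_{-2}\le C\rho t\,\delta\,2^{-k}e^{C_1\rho(k+2)t}\varepsilon .$$
Take $c=\log2/(2C_1)$. For $\rho t\le c$, the right-hand side is at most $C\delta\,2^{-k/2}\varepsilon$. As $k\to\infty$, we have $\Psi_k\to\Psi$ uniformly in time, and hence $\widehat D_k(t)\to D(t)$. Summing over $k$, we obtain
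$$|D(t)-\widehat D_0(t)|_{-2}\le C\delta\varepsilon,\qquad\rho t\le c. \tag{4.12}$$

*Step 4: conclusion.* Write $Q=\Delta^{-1}\widehat D_0+\Delta^{-1}(D-\widehat D_0)$. By (4.10)–(4.12),
$$\|[Q,Y]\|\le2\|\Delta^{-1}\widehat D_0\|_\infty\|Y_0\|+2\rho\,|D-\widehat D_0|_{-2}\le C\,\Theta(t)\,(\|Y_0\|+\rho\delta)\,\varepsilon .$$
Together with (4.7), this proves (4.6). ∎

**Remark 4.1.** The bound (4.5) cannot be obtained by inserting a better Lipschitz constant into (1.1). Indeed, for every $K>0$, the right-hand side of (1.1) is at least $\frac N3\,t\,\|\Pi_r(W_0)\|_F\Sigma_r$.

### 4.3 Error in the energy norm

In the energy norm the matrix size disappears from the estimates. The second bound below is a matrix analogue of Yudovich's stability estimate [22].

**Proposition 4.1.** *Under the assumptions of Theorem 4.1, for all $t\ge0$ and $M\ge\rho$,*
$$|W(t)-Y(t)|_{-1}\le C(2r)^{C\rho t}\varepsilon,\qquad|W(t)-Y(t)|_{-1}\le CM\Big(\frac\varepsilon M\Big)^{\exp(-CMt)}. \tag{4.13}$$

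*Proof.* Let $y=|D|_{-1}=|W-Y|_{-1}$. If $\varepsilon\ge\|Y_0\|$, then $y\le3\varepsilon$. Otherwise, the first bound follows from (4.2), Lemma 4.1(b) and (4.8).

For the second bound, split $P(\overline W)$ into $P_\lambda(\overline W)$ and a remainder. We treat the first part with Lemma 4.1(b), and the remainder with (4.3) and Lemma 3.2. Lemma 3.4 with $\delta=1$, together with $\|D\|\le2M$, gives
$$\dot y\le CM(1+\log\lambda)\,y+CM^2/\lambda\qquad\text{for all }\lambda\ge1 .$$
At each time, choose $\lambda=2M/y$. Then $z=1+\log(2M/y)$ satisfies $\dot z\ge-CMz$. Hence $z(t)\ge e^{-CMt}z(0)$, and the claim follows from $y(0)\le\varepsilon$. ∎

## 5 Estimates uniform in $N$ for regular initial conditions

We now show that the factor in front of $\Sigma_r$ is bounded independently of $N$ and $r$ when $W_0$ is regular. No regularity is required of $\Pi_r(W_0)$.

**Proposition 5.1.** *Under the assumptions of Theorem 4.1, let $s>1$ and $M\ge\max\{\rho,|W_0|_s\}$. Then, for all $t\ge0$,*
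$$\|Y(t)-\Pi_r(W(t))\|_F\le C_s\exp\big(e^{C_sMt}\big)\sqrt{\sum_{i=r+1}^N\sigma_i^2(W_0)}. \tag{5.1}$$

*Proof.* Since $|\cdot|_s$ increases with $s$, we may assume $1<s<2$.

*Step 1: regularity of $W$.* The adjoint of $\mathcal L_\Psi$ for $\langle\cdot,\cdot\rangle$ is
$$\mathcal L_\Psi^*\Phi=[\Psi,\Phi]_N-\Delta^{-1}[\Delta\Psi,\Phi]_N .$$
Since $[W,W]=0$, equation (2.1) reads $\dot W=-\mathcal L_{P(W)}^*W$. With $F=(-\Delta)^sW$, Lemma 4.1(b) gives
$$\tfrac12\tfrac d{dt}|W|_s^2=-\langle F,\mathcal L_{P(W)}F\rangle_{-s}\le C\|\nabla^2P(W)\|_\infty|W|_s^2. \tag{5.2}$$
By Lemma 2.1(i), for $\lambda\ge1$,
$$\|\nabla^2(P(W)-P_\lambda(W))\|_\infty\le C\sum_\mu\mu^{1-s}\min\{1,\mu^2/\lambda^2\}\,|W|_s\le C_s\lambda^{1-s}|W|_s .$$
Let $g=\max\{1,|W|_s/M\}$ and choose $\lambda=g^{1/(s-1)}$. Together with (3.10) for $\delta=1$, this gives
$$\|\nabla^2P(W)\|_\infty\le C_sM(1+\log g).$$
By (5.2), $\dot g\le C_sMg(1+\log g)$ almost everywhere, and $g(0)=1$. Hence
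$$|W(t)|_s\le M\exp\big(e^{C_sMt}\big),\qquad\|\nabla^2P(W(t))\|_\infty\le C_sMe^{C_sMt}. \tag{5.3}$$

*Step 2: the energy norm.* In the first form of (4.1), the term $[Q,Y]_N$ is orthogonal to $Q$. Lemma 4.1(a) therefore gives $\frac d{dt}|D|_{-1}\le C\|\nabla^2P(W)\|_\infty|D|_{-1}$. By (5.3),
$$|D(t)|_{-1}\le\exp\big(e^{C_sMt}\big)\,\varepsilon. \tag{5.4}$$

*Step 3: the Frobenius norm.* We use the second form of (4.1) and Corollary 3.1 with exponents $(3-s,s,0)$. This gives
$$\tfrac d{dt}\|D\|\le\|[Q,W]_N\|\le C_s|W|_s|D|_{1-s}\le C_s|W|_s\,|D|_{-1}^{s-1}\|D\|^{2-s}.$$
Consequently,
$$\|D(t)\|^{s-1}\le\varepsilon^{s-1}+C_s\int_0^t|W|_s|D|_{-1}^{s-1}\,d\tau .$$
Inserting (5.3) and (5.4) and enlarging $C_s$, we obtain $\|D(t)\|\le C_s\exp(e^{C_sMt})\,\varepsilon$. The scalar part of $W-Y$ is constant in time and has norm at most $\varepsilon$. Therefore $\|Y-\Pi_r(W)\|\le\|D\|+2\varepsilon$, and multiplying by $\sqrt N$ gives (5.1). ∎

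**Remark 5.1.** Suppose that $W_0$ is obtained from a mean-zero vorticity $\omega_0\in H^s(\mathbb S^2)$, $s>1$, by truncating its expansion in spherical harmonics as in [18, Section 2.2]. By Lemma 2.1(i), one can then take $M=C_s\|\omega_0\|_{H^s}$ for every $N$.

With less regularity the convergence is still uniform in $N$, at a Hölder rate.

**Proposition 5.2.** *Under the assumptions of Theorem 4.1, let $0<s\le1$ and $M\ge\max\{\rho,|W_0|_s\}$. Then, for all $t\ge0$, in the scaled Frobenius norm,*
$$\|Y(t)-\Pi_r(W(t))\|\le CM\sqrt{1+Mt}\,\Big(\frac\varepsilon M\Big)^{\frac s2\exp(-CMt)}. \tag{5.5}$$

*Proof.* Fix $t$, and let $C_2$ be a large absolute constant. Set
$$\beta=e^{-C_2Mt},\qquad\vartheta=\varepsilon/M\le1,\qquad\lambda_0=e^{-1}\vartheta^{-\beta^2}.$$
If $\lambda_0<1$, the trivial bound $\|Y-\Pi_r(W)\|\le2M$ implies (5.5). Otherwise, define $\lambda(\tau)\ge1$ as the solution of $\dot\lambda=C_2M\lambda(1+\log\lambda)$ with $\lambda(0)=\lambda_0$. Then $\lambda(t)=e^{-1}\vartheta^{-\beta}$. For $C_2$ large, (4.13) gives
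$$\lambda(t)\,|D(t)|_{-1}\le CM. \tag{5.6}$$

Let $F$ solve $\dot F=-[P_{\lambda(\tau)}(W),F]_N$, where $F(0)$ is the sum of the components of $W_0$ with $\ell(\ell+1)\le\lambda_0^2$. Then $\|W_0-F(0)\|\le M\lambda_0^{-s}$ and $|F(0)|_1\le M\lambda_0^{1-s}$. By Lemma 4.1(a) and (3.10) with $\delta=1$, the ratio $|F|_1/\lambda$ is nonincreasing if $C_2$ is large. Thus
$$|F(\tau)|_1\le M\lambda_0^{-s}\lambda(\tau). \tag{5.7}$$
Moreover,
$$\tfrac d{d\tau}(W-F)=-[P(W),W-F]_N-[P(W)-P_{\lambda(\tau)}(W),F]_N .$$
By (2.3), Lemma 3.2, (3.9) and (5.7), we get $\|W(t)-F(t)\|\le(1+CMt)M\lambda_0^{-s}$.

Since $\|Y\|\le\|W\|$ and $W$ is traceless, we have $\|W-Y\|^2\le2\langle W,D\rangle$. Using $\|D\|\le2M$, (5.6) and (5.7), we find at time $t$
$$\|W-Y\|^2\le2\|W-F\|\,\|D\|+2|F|_1|D|_{-1}\le C(1+Mt)M^2\vartheta^{s\beta^2}.$$
The claim follows from $\|Y-\Pi_r(W)\|\le\|W-Y\|+\varepsilon$. ∎

## 6 Exact solutions and optimality

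In the solutions constructed below, the retained part of the vorticity is stationary on its own, and the discarded part makes it rotate. The error can then be computed exactly.

**Proposition 6.1.** *Let $N\ge4$, and let $r$ be even with $2\le r\le N/2$. There is a number $\gamma\ge1/16$, depending only on $N$ and $r$, with the following property. For all $0<\eta<\rho$ there is $W_0\in\mathfrak{su}(N)$ with $\sigma_1=\dots=\sigma_r=\rho$ and $\sigma_{r+1}=\eta$ such that*
$$\|Y(t)-\Pi_r(W(t))\|_F=2\Big|\sin\frac{\gamma\eta t}{2\hbar_N}\Big|\;\|\Pi_r(W_0)\|_F\qquad\text{for all }t\ge0. \tag{6.1}$$

*Proof.* Let $q=r/2$, $m=N-q$ and $d=\lfloor N/2\rfloor-q$. Note that $d\ge N/8$. Let $f_1,\dots,f_N$ be the canonical basis of $\mathbb C^N$. Define
$$S=\sum_{k=1}^qf_kf_{k+m}^*,\qquad Z_\theta=\mathrm i\rho\,(e^{\mathrm i\theta}S+e^{-\mathrm i\theta}S^*),\qquad T=\mathrm i\eta\operatorname{diag}(\tau_1,\dots,\tau_N),$$
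where $\tau_k=1$ for $q<k\le q+d$, $\tau_k=-1$ for $m-d<k\le m$, and $\tau_k=0$ otherwise. The matrices $Z_\theta$ and $T$ act on disjoint sets of coordinates. Hence $W_0=Z_0+T$ has the required singular values, and $\Pi_r(Z_\theta+T)=Z_\theta$.

We compute the stream matrices from the formula
$$\Delta A=-2j(j+1)A+2L_3AL_3+L_+AL_-+L_-AL_+ .$$
It shows that $\Delta$ preserves each diagonal, has real coefficients and commutes with taking adjoints. The $m$th diagonal has exactly $q$ entries, so
$$P(Z_\theta)=\mathrm i(e^{\mathrm i\theta}S'+e^{-\mathrm i\theta}S'^*),\qquad S'=\sum_{k=1}^qs_kf_kf_{k+m}^*,\quad s_k\in\mathbb R .$$
On each of the disjoint blocks $\{k,k+m\}$, the matrix $P(Z_\theta)$ is a multiple of $Z_\theta$, and it vanishes elsewhere. It therefore commutes with $Z_\theta$ and with $T$. In particular, $Y(t)=Z_0$ for all $t$.

Next, $P(T)=\mathrm i\eta\operatorname{diag}(p_1,\dots,p_N)$, where
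$$w_k(p_{k+1}-p_k)-w_{k-1}(p_k-p_{k-1})=\tau_k,\qquad w_k=k(N-k).$$
Summation gives $w_k(p_{k+1}-p_k)=\tau_1+\dots+\tau_k$. These partial sums are nonnegative, they vanish for $k\le q$ and for $k\ge m$, and they add up to at least $d^2$. Hence $p_k=p_1$ for $k\le q$ and $p_k=p_N$ for $k>m$. Since $w_k\le N^2/4$,
$$\gamma:=p_N-p_1\ge4d^2/N^2\ge1/16 .$$
It follows that
$$[P(Z_\theta+T),Z_\theta+T]=[P(T),Z_\theta]=-\gamma\eta\,\frac{dZ_\theta}{d\theta}.$$
Thus $W(t)=Z_{\theta(t)}+T$ with $\theta(t)=\gamma\eta t/\hbar_N$ solves (2.1). Finally, $\|Z_\theta-Z_0\|_F=|e^{\mathrm i\theta}-1|\,\|Z_0\|_F$, which gives (6.1). ∎

**Corollary 6.1.** *Fix $t>0$.*

(i) *For every $N\ge4$, every even $r$ with $2\le r\le N/2$, and every $\rho>0$, there is $W_0$ with spectral radius $\rho$ and $\Sigma_r>0$ such that*
$$\|Y(t)-\Pi_r(W(t))\|_F\ge\tfrac1{76}\sqrt N\,t\,\|\Pi_r(W_0)\|_F\,\Sigma_r .$$

(ii) *For every $0\le s<1$ and $N\ge4$, there are $r$ and $W_0$ with $\max\{\rho,|W_0|_s\}\le1$ and $\Sigma_r>0$ such that*
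$$\|Y(t)-\Pi_r(W(t))\|_F\ge\tfrac1{152}N^{1-s}\,t\,\Sigma_r .$$

(iii) *For every sufficiently large $N$, there are $r$ and $W_0$ with $\rho=1$ and $\varepsilon\le C/(Nt)$ such that $\|Y(t)-\Pi_r(W(t))\|\ge1$.*

*Proof.* (i) Take $\eta<\rho$ so small that $\theta=\gamma\eta t/\hbar_N\le\pi$. Since $\Sigma_r\le\eta\sqrt N$ and $\hbar_N^{-1}\ge N/3$,
$$2\sin\frac\theta2\ge\frac{2\theta}\pi\ge\frac{N\eta t}{24\pi}\ge\frac{\sqrt N\,t\,\Sigma_r}{76}.$$

(ii) Apply (i) with $r=2\lfloor N/4\rfloor\ge N/4$ and $\rho=N^{-s}$. Then $|W_0|_s\le N^s\|W_0\|\le1$ and $\|\Pi_r(W_0)\|_F\ge\frac12N^{1/2-s}$.

(iii) Take the same $r$, with $\rho=1$ and $\eta=\pi\hbar_N/(\gamma t)$, which is less than $1$ for large $N$. Then $\varepsilon\le\eta\le C/(Nt)$, and by (6.1) the error equals $2\|Y_0\|\ge1$. ∎

Part (i) shows that (4.5) is optimal up to an absolute constant when $\rho t\le c$ and $r\le N/2$ is even. It also shows that, for fixed $t$, $\rho$ and even $r$, the worst ratio of the error to $\Sigma_r$ is of exact order $\sqrt N$. By part (ii), Proposition 5.1 fails for every $0\le s<1$. By part (iii), a bound on the spectral radius alone does not give uniform convergence in the scaled Frobenius norm, so Proposition 5.2 has no analogue for $s=0$.

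## 7 Concluding remarks

The error of the low-rank approximation of [18] grows with the matrix size like $\sqrt N$ at worst when the rank, the spectral radius and the time are fixed. For data bounded in $H^s$ with $s>1$, it is bounded by the discarded singular values with a factor independent of $N$ and $r$.

Three questions are not settled here. We do not know whether the factor $(2r)^{C\rho t}$ in Theorem 4.1 is necessary for long times. We do not know whether the linear estimate of Proposition 5.1 holds at $s=1$. Finally, we have not treated the time discretizations or the truncation of the stream matrix introduced in [18].
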